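\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{The Comparison Complexity of Certified Reranking\\ with False Judgments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Pairwise judgments can certify that a reranking of $N$ documents loses at most $\eps$ nDCG. We study how many comparisons this takes when $k$ answers may be false and repeating a question does not help. Checking arbitrary evidence is coNP-hard. Nevertheless, a polynomial-time planner produces a checkable certificate using a constant times the hindsight-optimal number of comparisons, plus $O(N\log N)$. The bound holds instance by instance. Its benchmark tolerates $(1+\eta)k$ errors if the judge is transitive, and $9k$ if the judge is within $k$ pairs of transitive. We also find the worst-case price of each tolerated error at cutoff $K$, for proposals that robustly lose nothing. It is $K^{1+o(1)}$ without the ideal-ranking denominator, $K^{1-\eps+o(1)}$ with it, and $K^{(1-\sqrt\eps)^2+o(1)}$ when the proposal permutes the incumbent's documents.
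\end{abstract}

\section{Introduction}
Pairwise LLM judgments are widely used to rerank documents \citep{qin}. \citet{wang} use them to certify that replacing an incumbent ranking with a fixed proposal loses at most $\eps$ nDCG. They characterize when given comparisons suffice, including when up to $k$ of them are false. Their work leaves open the cost of acquiring such evidence. Their planner enumerates exponentially many sets and has no cost guarantee, and they measure the savings from the nDCG denominator empirically.

Fault-tolerant sorting offers a general route, but on $N$ documents it pays order $N$ comparisons for each tolerated error \citep{lrg,damaschke}. A certificate can be far cheaper, because it need not recover the order. There are two obstacles to using this freedom. The useful questions depend on unknown answers, and recognizing sufficient evidence turns out to be coNP-hard.

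We give a polynomial-time planner that competes with the best evidence in hindsight, at the additional cost of sorting. It rests on a structural theorem: up to a constant factor in size and a small loss in robustness, all that matters about a set of comparisons is how many involve each document. The same theorem yields the exact exponents of worst-case evidence cost (Table~\ref{tab:exp}). These show that the denominator saves a polynomial factor.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Certificate & Proposal & Base exponent $\beta$ & Per-error exponent $\gamma$\\
\midrule
Denominator-free & arbitrary or permutation & $1$ & $1$\\
Exact & arbitrary & $1$ & $1-\eps$\\
Exact & permutation & $1-\eps$ & $(1-\sqrt\eps)^2$\\
\bottomrule
\end{tabular}
\caption{\textbf{The denominator changes the exponent.} Worst-case evidence that tolerates $k$ false assertions has size $(K^\beta+kK^\gamma)K^{o(1)}$ (Theorem~\ref{thm:exp}). At $\eps=.05$, the values of $\gamma$ are $1$, $.95$, and about $.603$.}
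\label{tab:exp}
\end{table}

\section{Acquiring Robust Evidence}
\label{sec:plan}
We use the model of \citet{wang}. Position $j\le K$ has discount $w_j=1/\log_2(j+1)$, later positions have discount zero, and $Z_n=w_1+\dots+w_n$. The set $C$ holds the documents in the top $K$ of either ranking, so $N=|C|\le2K$. Let $a_d$ be the discount of $d$ in the incumbent minus its discount in the proposal. For any vector $x$, write $x(S)=\sum_{d\in S}x_d$. Then $a(C)=0$ and $|a_d|\le1$. Under gains $g\ge0$, the loss is $a^\top g$ divided by the ideal DCG. A non-empty $S\subseteq C$ is \emph{unsafe} if
\begin{equation}
a(S)>\eps Z_{\min(|S|,K)}.
\label{eq:unsafe}
\end{equation}

The judge is a fixed table. For each pair it names the better document or declares a tie, and reading an entry costs one comparison. The assertion $i\to j$ states that $g_j\ge g_i$. It is \emph{accepted} if the judge prefers $j$ or declares a tie. It \emph{leaves} $S$ if $i\in S$ and $j\notin S$. For a set $E$ of assertions, let $\nu_E(S)$ count those leaving $S$. Call $E$ \emph{$k$-robust} if
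\begin{equation}
\nu_E(S)>k\quad\text{for every unsafe }S.
\end{equation}
\citet[Appendix F]{wang} prove that $E$ is $k$-robust exactly when every gain vector violating at most $k$ assertions of $E$ has loss at most $\eps$.

A gain vector $g$ induces a weak order, which we also denote by $g$. The \emph{hindsight optimum} $B_g(k)$ is the least number of pairs on which the assertions true for $g$ are $k$-robust. It is infinite if no set of pairs suffices. This benchmark knows $g$ and has unlimited computation. For our algorithms, arithmetic on discounts has unit cost.

\begin{theorem}[Near-optimal acquisition]
\label{thm:main}
For each $\eta\in(0,1)$ there are a constant $c_\eta$ and a randomized planner with the following properties. It takes the two rankings, $\eps\ge0$, and integers $k,M\ge0$, and runs in time polynomial in $N$, $k$, and $M$.
\begin{enumerate}
\item[(a)] For every judge, it releases the proposal only if its accepted assertions are $k$-robust. It then supplies a proof of this fact that is checkable in deterministic polynomial time.
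\item[(b)] Suppose the judge differs from some weak order $g$ on at most $M$ pairs, and
\[
B=B_g\bigl((1+\eta)(k+7M)\bigr)<\infty .
\]
With probability at least $.99$, it releases after at most $c_\eta(B+N\log N)$ comparisons.
\end{enumerate}
\end{theorem}

The parameter $k$ bounds the false answers that a release must survive. The parameter $M$ bounds only the judge's inconsistency, since $g$ need not be the true relevance. Underestimating $M$ cannot invalidate a release. For a transitive judge the benchmark is $B_g((1+\eta)k)$. For $M=k$ and $\eta=1/8$ it is $B_g(9k)$.

\paragraph{From pairs to documents.}
Fix a weak order. Let $\inv(S)$ count all true assertions leaving $S$. An \emph{allocation} assigns an integer $q_d\ge0$ to each document. Define
\begin{equation}
D_q(S)=\min_{S'\subseteq C}\bigl\{\inv(S')+q(S\sd S')\bigr\}.
\label{eq:D}
\end{equation}
Suppose $E$ consists of true assertions, on pairs of which at most $q_d$ contain $d$. An assertion leaving $S$ either leaves $S'$ or has an endpoint in $S\sd S'$. At most one assertion per pair leaves $S$. Hence
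\begin{equation}
\nu_E(S)\le D_q(S)\quad\text{for all }S.
\label{eq:relax}
\end{equation}
Our main tool is a converse that holds for all small cuts at once.

\begin{theorem}[Realization]
\label{thm:real}
Let $\eta\in(0,1)$ and $s\ge1$. Given a weak order and an allocation $q$, one can construct, in deterministic polynomial time, a set $E$ of $O(\eta^{-4}q(C))$ true assertions such that, for every $S\subseteq C$,
\[
\nu_E(S)\le s\quad\Longrightarrow\quad D_q(S)\le\nu_E(S)+\eta s .
\]
\end{theorem}

\paragraph{Proof idea.}
We compare each document with its nearest neighbors in the order. This detects a document that moves alone, but not a group that moves together. We therefore add a path of expanders, which forces every set with a small cut to be close to a union of top documents. The neighbor comparisons then count the remaining inversions almost exactly. Appendix~\ref{app:real} gives the proof, including ties.

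\paragraph{Computation.}
The planner estimates the order by QuickSort. It then seeks a small allocation under which every unsafe set has large $D_q$. These constraints are linear in $q$, and a dynamic program separates them. By Eq.~\ref{eq:relax}, the degrees of the hindsight optimum are feasible. Theorem~\ref{thm:real} turns the allocation into one batch of questions. Appendix~\ref{app:plan} proves Theorem~\ref{thm:main} along these lines. The proof allows any weights $a_d$ and any function of $|S|$ on the right of Eq.~\ref{eq:unsafe}.

\paragraph{Why the evidence is designed.}
For $k=0$, \citet{wang} verify arbitrary evidence with $K+1$ minimum cuts. Unless $\mathrm P=\mathrm{NP}$, no efficient test extends this to general $k$.

\begin{proposition}[Hardness]
\label{prop:hard}
Given two rankings, $\eps$, $k$, and an acyclic set $E$ of assertions, deciding whether $E$ is $k$-robust is coNP-hard.
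\end{proposition}

\paragraph{Why both terms appear.}
Call a planner \emph{$k$-sound} if it never releases while some gain vector with loss above $\eps$ disagrees with at most $k$ purchased answers. The planner of Theorem~\ref{thm:main} is $k$-sound.

\begin{proposition}[Lower bounds]
\label{prop:lower}
If the judge follows $g$, every $k$-sound planner needs $B_g(k)$ comparisons to release. Moreover, there is a family of instances with $\eps=0$ and $B_g(0)<N$ on which every $0$-sound planner needs $\Omega(N\log N)$ comparisons, in the worst case, to release with probability $.99$.
\end{proposition}

Appendix~\ref{app:lower} proves both propositions.

\section{The Evidence Value of the Denominator}
\label{sec:exp}
\paragraph{Setting.}
Worst-case bounds need a margin, since $B_g(k)$ can be infinite. Call an instance \emph{$t$-clear} if $a(S)\le0$ whenever $\inv(S)\le t$. Equivalently, the complete table of $g$ certifies zero loss against $t$ false assertions. A proposal is a \emph{permutation} if both rankings have the same top-$K$ set. The \emph{denominator-free} certificate replaces Eq.~\ref{eq:unsafe} by $a(S)>\eps$. This is the relaxation behind the flow bound of \citet{wang}.

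\begin{theorem}[Sharp exponents]
\label{thm:exp}
Fix $\eps\in(0,1)$ and a row of Table~\ref{tab:exp}. The maximum of $B_g(k)$ over $2k$-clear instances with cutoff $K$ is
\[
\bigl(K^{\beta}+kK^{\gamma}\bigr)\,K^{o(1)}
\]
as $K\to\infty$, uniformly over integers $0\le k\le K/5$. The upper bound holds for all $k$.
\end{theorem}

\paragraph{Proof idea.}
In a permutation, a document at position $K^x$ loses at most about $(1/x-1)/\log_2K$ in discount. A set of $K^z$ relevant documents has ideal DCG about $K^z/(z\log_2K)$. Documents near position $K^x$ can therefore exceed the tolerance only in groups with $z>\eps x/(1-x)$. Each such group must meet $k+1$ comparisons, which costs about $kK^{x-z}$ in total. The worst position gives
\begin{equation}
\max_{0<x<1}\Bigl(x-\frac{\eps x}{1-x}\Bigr)
=\max_{0<y<1}\Bigl(1+\eps-y-\frac\eps y\Bigr)=(1-\sqrt\eps)^2 .
\label{eq:max}
\end{equation}
Appendix~\ref{app:exp} builds an allocation that attains this bound.

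\paragraph{Polynomially many errors at the cost of sorting.}
Consider an $18k$-clear permutation instance and a judge with at most $k$ wrong pairs. By Theorems~\ref{thm:main} and~\ref{thm:exp}, the planner's total cost is
\[
O(K\log K)+k\,K^{(1-\sqrt\eps)^2+o(1)} .
\]
This is $O(K\log K)$ whenever $k\le K^{c}$ for a fixed $c<2\sqrt\eps-\eps$. At $\eps=.05$ the limiting exponent is about $.397$. In the worst case, denominator-free certification costs $kK^{1-o(1)}$ even in hindsight.

\section{Related Work}
\citet{wang} introduced the risk model, the cut characterization of robustness, and the hindsight optimum for $k=0$. Earlier work selects judgments to compare systems \citep{cas,hereorthere} or bounds effectiveness differences over unknown relevance \citep{med}. \citet{sui} and \citet{kuboyama} study hindsight certificates for selection problems with exact value queries. Sorting with $k$ lies and repeatable questions costs $\Theta(N\log N+kN)$ \citep{lrg,bagchi}, as does sorting from counterexamples \citep{amm}. Closest to our fault model, \citet{damaschke} describes all orders compatible with $k$ recurring faults, again with a $kN$ term. \citet{geissmann} sort under random persistent errors.

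Theorem~\ref{thm:real} is related in purpose to sparse connectivity certificates \citep{ni}, but it concerns directed cuts and document-specific budgets. Placing expanders between blocks of an order goes back at least to \citet{egs}. Our sorting step uses the pivot analyses of \citet{acn} and \citet{am}; \citet{gionis} use pivots for orders with ties. Our allocation step uses the round-or-cut method \citep{carr}.

\section{Conclusion}
Up to constant factors in cost and error budget, certifying a reranking with a nearly transitive judge takes the hindsight-optimal evidence plus one sort. The planner and its verifier run in polynomial time, although verifying general evidence is hard. The ideal-ranking denominator lowers the worst-case price of each tolerated error by a power of the cutoff.

\section*{Limitations}
The results are asymptotic and the constants are large. We report no experiments and claim no savings at $K=10$. The total cost improves on $O(N\log N+kN)$ only when $k$ grows faster than $\log N$.

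Theorem~\ref{thm:main} compares with a benchmark that tolerates more errors than the planner does. We do not show that this slack is necessary. The cost guarantee needs a bound on the judge's inconsistency, and it generally gives nothing when a constant fraction of the table is inconsistent. The planner may compare any two documents in $C$, whereas the experiments of \citet{wang} compare only a demoted document with a promoted one.

\section*{Ethical Considerations}
This work uses no data or participants. A certificate concerns relevance only, and it fails to protect a query on which the stated error budget is exceeded.

\appendix

\section{Proof of the Realization Theorem}
\label{app:real}
Fix the weak order $g$. A \emph{tier} is a maximal set of documents with equal gain. An \emph{upper set} is a union of the highest tiers, possibly empty or equal to $C$. No true assertion leaves an upper set.

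We use the following expander \citep[Theorem 8.2]{hlw}, whose analysis goes back to \citet{gg}. For every $m$, the eight bijections of $\mathbb Z_m^2$
\[
(x,y)\mapsto(x\pm2y,\,y),\quad(x\pm(2y+1),\,y),\quad(x,\,y\pm2x),\quad(x,\,y\pm(2x+1))
\]
define an $8$-regular multigraph with second eigenvalue at most $5\sqrt2$. Since $8-5\sqrt2>.9$, every $X\subseteq\mathbb Z_m^2$ of density $\mu$ satisfies
\begin{equation}
\#\{(v,\varphi):v\in X,\ \varphi(v)\notin X\}\ge.9\,m^2\mu(1-\mu),
\label{eq:expand}
\end{equation}
where $\varphi$ ranges over the eight maps.

\begin{lemma}[Backbone]
\label{lem:back}
Let $s\ge1$, $m=\lceil24\sqrt s\rceil$, and $h:C\to\{0,\dots,m\}$. One can construct a set $E$ of at most $18h(C)$ true assertions with the following property. If $\nu_E(S)\le s$, then $h(S\sd P)\le As$ for some upper set $P$, where $A=49\cdot625$.
\end{lemma}

\begin{proof}
List the tiers by increasing gain, writing each tier twice in succession. Replace each occurrence of $d$ by $h_d$ consecutive \emph{tokens}. Cut the token sequence into lines of $m$ tokens and blocks of $m$ lines. Discard the final incomplete block. Identify each block with $\mathbb Z_m^2$, so that lines are rows in even blocks and columns in odd blocks.

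For each of the eight maps $\varphi$ and for the identity, draw an arc from token $v$ of block $b$ to token $\varphi(v)$ of block $b+1$. Put $i\to j$ in $E$ if $i\ne j$ and some arc runs from a token of $i$ to a token of $j$. These assertions are true, and there are at most $9\cdot2h(C)$ of them.

Each of the nine maps sends a row to a set meeting every column exactly once, and a column to a set meeting every row exactly once. Two lines in consecutive blocks are therefore joined by nine arcs. Since $h_d\le m$, a document meets at most four lines. Each assertion thus arises from at most $144$ arcs. If $\nu_E(S)\le s$, at most $144s\le m^2/4$ arcs leave the tokens of $S$.

Let $X_b\subseteq\mathbb Z_m^2$ be the tokens of $S$ in block $b$, and let $\mu_b$ be their density. The identity arcs give the first bound below, and telescoping gives the second:
\begin{equation}
\sum_b|X_b\setminus X_{b+1}|\le\frac{m^2}4,\qquad
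\sum_b|X_{b+1}\setminus X_b|\le\frac{5m^2}4 .
\label{eq:tele}
\end{equation}
If $v\in X_b$ and $\varphi(v)\notin X_b$, then either the corresponding arc leaves the tokens of $S$, or $\varphi(v)\in X_{b+1}\setminus X_b$. Summing Eq.~\ref{eq:expand} over all blocks but the last yields $.9\sum_b\mu_b(1-\mu_b)\le1/4+8\cdot5/4$. With the last block included, $\sum_b\mu_b(1-\mu_b)\le12$.

Place a threshold just before the first block with $\mu_b>1/2$, or at the end of the sequence if there is none. Blocks before it have $\mu_b\le2\mu_b(1-\mu_b)$. Blocks after it have $\mu_b>1/4$ by Eq.~\ref{eq:tele}, so $1-\mu_b\le4\mu_b(1-\mu_b)$. Call a token misplaced if it belongs to $S$ and precedes the threshold, or lies outside $S$ and follows it. Including discarded tokens, at most $49m^2\le As$ tokens are misplaced.

The threshold lies within, or at an end of, one copy of some tier. Let $P$ contain all higher tiers. Add this tier to $P$ exactly when that copy is its first. Every document of $P$ then has an occurrence entirely after the threshold, and every other document has one entirely before it. Thus each $d\in S\sd P$ has at least $h_d$ misplaced tokens.
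\end{proof}

The \emph{band of radius $\rho$} at $d$ consists of the $\rho$ true assertions $d\to j$ with smallest $g_j$ and the $\rho$ true assertions $j\to d$ with largest $g_j$. Break ties arbitrarily, and take all assertions if there are fewer than $\rho$. If at most $\rho$ documents have gain weakly between $g_d$ and $g_j$, the band contains every true assertion between $d$ and $j$.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $\lambda\ge1$ be an integer, chosen at the end. All implied constants below are absolute. Put $m=\lceil24\sqrt s\rceil$, $L=\lambda\sqrt s$, and $\rho_d=\lambda^2q_d$.

\emph{Construction.}
The \emph{primary band} of $d$ is its band of radius $\rho_d$. The \emph{load} $\ell_j$ is $q_j$ plus the number of times $j$ occurs as an endpoint in primary bands of other documents. Thus $\ell(C)\le3\lambda^2q(C)$. Call $j$ \emph{saturated} if $\lambda\ell_j\ge m$. Let $E$ be the union of
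\begin{itemize}
\item all primary bands,
\item the band of radius $\lceil4L\rceil$ at each saturated document, and
\item the assertions of Lemma~\ref{lem:back} for $h_j=\min(m,\lambda\ell_j)$.
\end{itemize}
A saturated $j$ adds at most $2\lceil4L\rceil\le2\lambda m\le2\lambda^2\ell_j$ assertions. Hence $|E|=O(\lambda^4q(C))$.

\emph{Displaced documents.}
Suppose $\nu_E(S)\le s$. Take $P$ from Lemma~\ref{lem:back}, and split $U=S\sd P$ into its unsaturated part $U_0$ and saturated part $U_1$. Then
\begin{equation}
\ell(U_0)\le As/\lambda,\qquad |U_1|\le As/m\le A\sqrt s .
\label{eq:U}
\end{equation}
Measure distance from the boundary of $P$ by
\[
r(d)=\begin{cases}\#\{j\notin P:g_j\ge g_d\}&\text{if }d\notin P,\\ \#\{j\in P:g_j\le g_d\}&\text{if }d\in P.\end{cases}
\]
At most $r(d)+r(j)$ documents have gain weakly between $g_d$ and $g_j$. Consequently,
\begin{equation}
\text{a band at $d$ of radius at least $r(d)+r(j)$ contains all true assertions between $d$ and $j$.}
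\label{eq:band}
\end{equation}

Let $d\in U_1$. If $d\notin P$, its primary band contains $\min(\rho_d,r(d)-1)$ assertions $d\to j$ with $j\notin P$. If $d\in P$, it contains that many assertions $j\to d$ with $j\in P$. Consider these assertions for all $d\in U_1$. Those with $j\notin U$ are distinct and leave $S$. At most $\ell(U_0)$ have $j\in U_0$, and at most $|U_1|(|U_1|-1)$ have $j\in U_1$. Therefore
\begin{equation}
\sum_{d\in U_1}\min(\rho_d,r(d))\le s+\ell(U_0)+|U_1|^2=O(s).
\label{eq:key}
\end{equation}

\emph{Choice of $S'$.}
Let $Y_0=\{d\in U_1:\rho_d\ge\max(2r(d),4L)\}$. Every $d\in U_1\setminus Y_0$ has $\rho_d\le2\min(\rho_d,r(d))+4L$. Since $q\le\ell$, Eqs.~\ref{eq:U} and~\ref{eq:key} give
\begin{equation}
q(U\setminus Y_0)\le\ell(U_0)+\frac{O(s)+4L|U_1|}{\lambda^2}=O(s/\lambda).
\label{eq:clean}
\end{equation}
If $|Y_0|<m/\lambda$, set $Y=Y_0$. Otherwise set $Y=Y_0\cup\{d\in U:r(d)\le2L\}$. In this second case, consider any $j\notin Y_0$ with $r(j)\le2L$. By Eq.~\ref{eq:band}, $j$ occurs in the primary band of every member of $Y_0$, so $j$ is saturated. In both cases, $E$ therefore contains a band of radius at least $2r(d)$ at every $d\in Y$.

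Put $S'=P\sd Y$. Then $S\sd S'=U\setminus Y$, so $q(S\sd S')=O(s/\lambda)$ by Eq.~\ref{eq:clean}.

\emph{Assertions leaving $S'$.}
Consider a true assertion leaving $S'$. If it crosses the boundary of $P$, it enters $P$, and so both endpoints lie in $Y$. It belongs to $E$ by Eq.~\ref{eq:band}, applied at the endpoint with larger $r$. It also leaves $S$, because $S$ and $S'$ agree on $Y$.

Otherwise both endpoints are on the same side of the boundary. Exactly one of them, say $d$, lies in $Y$. It is the tail if both are outside $P$, and the head if both are inside. In either case the other endpoint $j$ has $r(j)\le r(d)$. The assertion again belongs to $E$ by Eq.~\ref{eq:band}. It leaves $S$ unless $j\in U\setminus Y$. Call it \emph{exceptional} in that event.

Every exceptional assertion has $d\in Y_0$. This is immediate if $Y=Y_0$. In the second case it follows from $r(d)\ge r(j)>2L$. The assertion is thus in the primary band of $d$, and at most $\ell(U_0)$ exceptional assertions have $j\in U_0$.

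It remains to count those with $j\in U_1$. If $|Y_0|<m/\lambda$, there are at most $|Y_0||U_1|\le As/\lambda$. In the second case, every possible $d$ has $\min(\rho_d,r(d))>2L$. By Eq.~\ref{eq:key} there are $O(s/L)$ such documents, giving $O(s|U_1|/L)=O(s/\lambda)$ assertions.

We conclude that $\inv(S')+q(S\sd S')\le\nu_E(S)+O(s/\lambda)$. A suitable $\lambda=O(1/\eta)$ proves the theorem.
\end{proof}

We apply the theorem with $s=\max(k,1)$ for an integer $k\ge0$. Since $D_q$ is integer-valued and $\eta<1$, the resulting $E$ satisfies
\begin{equation}
D_q(S)>\lfloor(1+\eta)k\rfloor\text{ for all unsafe }S
\quad\Longrightarrow\quad E\text{ is $k$-robust}.
\label{eq:use}
\end{equation}

\section{The Planner}
\label{app:plan}
Fix a weak order and an integer $t\ge0$. Call an allocation \emph{$t$-feasible} if $D_q(S)>t$ for every unsafe $S$. Let $V(t)$ be the least total $q(C)$ of such an allocation.

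\begin{lemma}[Allocation]
\label{lem:alloc}
In time polynomial in $N$ and $t$, one can test $t$-feasibility. In the same time one can find a $t$-feasible allocation of total at most $V(t)+2N$, or report that none exists.
\end{lemma}

\begin{proof}
We must decide whether some unsafe $S$ and some $S'$ have cost $\inv(S')+q(S\sd S')\le t$. Scan the documents by decreasing gain, choosing membership in $S$ and $S'$. The state records four integers: the size of $S$, the number of scanned documents outside $S'$, the number of scanned members of $S'$ in the current tier, and the cost so far. Putting $d$ in $S'$ adds the second integer to the cost. Leaving it out adds the third. Different choices for $S$ and $S'$ add $q_d$. Discard states with cost above $t$, and store the largest $a(S)$ for each remaining state. Comparing the final entries with Eq.~\ref{eq:unsafe} decides feasibility and recovers a violating pair $(S,S')$ if there is one.

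For an integer $b$, let $\mathcal P_b$ be the polytope of real $q\in[0,t+2]^C$ with $q(C)\le b$ and
\[
\inv(S')+q(S\sd S')\ge t+1\quad\text{for all unsafe $S$ and all }S'.
\]
Run the central-cut ellipsoid method \citep[Section 3.2]{gls}. If the center $q$ violates the box or the budget, cut with that inequality. Otherwise test the coordinatewise ceiling $\lceil q\rceil$, and return it if it is feasible. If it is not, the violated inequality is also violated by $q$ and provides a cut. In polynomial time, the method either returns an allocation of total at most $b+N$ or shows that $\mathcal P_b$ has volume below one.

If $V(t)<\infty$, some optimal allocation $q^*$ has all entries at most $t+1$. For $b=V(t)+N$, the polytope contains the unit cube $q^*+[0,1]^C$. It therefore suffices to try $b=0,1,\dots,N(t+2)$ in turn.
\end{proof}

Three-way QuickSort compares a uniformly random pivot with all other documents in the current set. Documents tied with the pivot join its tier. The algorithm recurses on the better documents and on the worse ones. The next lemma extends arguments of \citet{acn} and \citet{am} to ties.

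\begin{lemma}[Sorting an inconsistent table]
\label{lem:sort}
On every table, three-way QuickSort makes $O(N\log N)$ comparisons in expectation. If the table differs from a weak order on at most $M$ pairs, the output differs from the table on at most $3M$ pairs in expectation.
\end{lemma}

\begin{proof}
In a call on $n$ documents, suppose $x\ge1$ documents each lose to more than $7n/8$ others. Their losses number at most $\binom x2+x(n-x)$, which forces $x<n/4$. The same holds for wins. With probability at least $1/2$, both recursive calls therefore have size at most $7n/8$. Each document thus takes part in $O(\log N)$ calls in expectation.

Call a triple \emph{bad} if no weak order agrees with its three table entries. Each pair is settled once, in the last call containing both its documents. If the pivot of that call belongs to the pair, the output agrees with the table. Otherwise the two documents are not strictly on the same side of the pivot. Their comparisons with it then force their relation in any weak order, and the output uses this relation. It disagrees with the table exactly when the triple is bad. Conversely, any pivot in a bad triple settles the other two documents. Indeed, if both were strictly on the same side, every entry between them would be consistent.

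For a bad triple $\tau$, let $p_\tau$ be the probability that one of its members becomes the pivot of a call containing all three. The expected number of disagreements is $\sum_\tau p_\tau$. Each member is that pivot with probability $p_\tau/3$. Since a pair $e$ is settled once, $\sum_{\tau\supset e}p_\tau\le3$. Every bad triple contains one of the at most $M$ pairs in the statement. Hence $\sum_\tau p_\tau\le3M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\delta=\eta/3,\qquad M'=\lfloor3(1+\delta)M\rfloor,\qquad t=\lfloor(1+\delta)(k+M')\rfloor .
\]
The planner has three steps.
\begin{enumerate}
\item Run QuickSort independently $\lceil20/\delta\rceil$ times. Abort any run that exceeds $4/\delta$ times the bound on its expected cost.
\item For each resulting order $\hat g$, find a $t$-feasible allocation by Lemma~\ref{lem:alloc}, dropping the order if there is none. Apply Eq.~\ref{eq:use}, with $\delta$ in place of $\eta$, to obtain a $(k+M')$-robust set of assertions true for $\hat g$.
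\item Purchase these sets in order of increasing size. Release as soon as one of them has at most $M'$ assertions that are not accepted. If none does, keep the incumbent.
\end{enumerate}
Deleting at most $M'$ assertions from a $(k+M')$-robust set leaves a $k$-robust set. A verifier given $\hat g$, the allocation, and the answers can test feasibility, rebuild the set, and count the deletions. This proves (a).

For (b), call a run \emph{good} if it finishes and its order differs from the table on at most $M'$ pairs. By Lemma~\ref{lem:sort} and Markov's inequality, a run is good with probability at least $\delta/(1+\delta)-\delta/4\ge\delta/4$. Some run is therefore good with probability at least $1-e^{-5}>.99$.

A good order $\hat g$ differs from $g$ on at most $M+M'$ pairs. Let $F$ be a set of $B$ pairs attaining the benchmark. For every unsafe $S$, the number of assertions on $F$ that are true for $\hat g$ and leave $S$ exceeds
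\[
(1+\eta)(k+7M)-M-M'\ \ge\ t,
\]
where we used $(1+\delta)^2\le1+\eta$. By Eq.~\ref{eq:relax}, the degrees of $F$ form a $t$-feasible allocation for $\hat g$, with total $2B$. Step 2 thus builds a set of size $O(\delta^{-4}(B+N))$.

The judge accepts at least one direction of every pair. At most $M'$ assertions of this set are therefore rejected, so purchasing it causes a release. The $O(1/\delta)$ sets purchased earlier are no larger. Adding the cost of Step 1 proves (b) with $c_\eta=O(\eta^{-5})$.
\end{proof}

\section{Proof of the Sharp Exponents}
\label{app:exp}
We use the elementary estimate $Z_n=(1+o(1))\,nw_n$ as $n\to\infty$.

\paragraph{Lower bounds.}
Each instance below has $J$ documents with $a_d>0$ (losers), $J$ with $a_d<0$ (gainers), and at least $2k$ with $a_d=0$. Use a strict order with the gainers highest and the losers lowest. Since $a(C)=0$, a set with $a(S)>0$ contains a loser and omits a gainer. That pair contributes one to $\inv(S)$, and each document with $a_d=0$ contributes at least one more. The instance is therefore $2k$-clear.

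Suppose that every set of $n$ losers is unsafe, where $n\le J/2$. In $k$-robust evidence, the $n$ losers of least degree have total degree at least $k+1$. Every other loser then has degree at least $\lceil(k+1)/n\rceil$. Hence
\begin{equation}
B_g(k)\ge\frac J4\max\Bigl\{1,\frac{k+1}n\Bigr\}.
\label{eq:lb}
\end{equation}

\emph{Arbitrary proposals.} Replace the first $J=\lfloor K/2\rfloor$ documents by new ones. Each loser has $a_d\ge w_K$. For fixed $z\in(\eps,1)$ and large $K$, every set of $n=\lceil K^z\rceil$ losers is unsafe. Letting $z\downarrow\eps$ in Eq.~\ref{eq:lb} gives exponents $1$ and $1-\eps$.

\emph{Permutations.} Exchange the first $J$ and last $J$ documents, where $J=\lfloor K^x\rfloor$ and $0<x<1-\eps$. Each loser has
\[
a_d\ge w_J-w_{K-J+1}=\frac{1/x-1-o(1)}{\log_2K}.
\]
Fix $z$ with $\eps x/(1-x)<z<x$. For large $K$, every set of $n=\lceil K^z\rceil$ losers is unsafe. Letting $x\uparrow1-\eps$ gives base exponent $1-\eps$. Taking $x=1-\sqrt\eps$ and $z\downarrow\sqrt\eps-\eps$ gives per-error exponent $(1-\sqrt\eps)^2$.

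\emph{Denominator-free certificates.} Use the same exchange with $J=\lfloor K/4\rfloor$. Each loser has $a_d=\Omega(1/\log^2K)$, so Eq.~\ref{eq:lb} applies with $n=O(\log^2K)$.

\paragraph{An allocation for the upper bounds.}
Put $t=2k$. By Eq.~\ref{eq:use} with $\eta=1/2$, it suffices to find a $t$-feasible allocation with the claimed total. That implication holds for any family of unsafe sets. In the denominator-free case, take $q_d=t+1$ for all $d$. Then $D_q(S)\le t$ implies $\inv(S)\le t$, and so $a(S)\le0$.

For the exact certificate, fix $\theta\in(0,\eps)$ and let $\Gamma=\lceil\log^2K\rceil$. Take $K$ large enough that $\Gamma\ge4$. Let $H$ contain the first $J$ documents of the incumbent, where
\[
J=K\ \text{ for arbitrary proposals},\qquad J=\lceil(K+1)^{1-\theta}\rceil\ \text{ for permutations}.
\]
For $d\in H$, let $n_d$ be the least $n\le K$ with $a_d>\theta w_n$, or infinity if there is none. Let $\pos(d)$ be the position of $d$ in a list by decreasing gain, with ties broken arbitrarily. Put $p=\Gamma(J+t+1)$ and
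\[
q_d=\mathbf 1[d\in H]\Bigl\lceil\frac{(t+1)\Gamma}{n_d}\Bigr\rceil
+\mathbf 1[\pos(d)\le p]\Bigl\lceil\frac{(t+1)\Gamma}{\pos(d)}\Bigr\rceil .
\]

\paragraph{Feasibility.}
Let $S$ be non-empty with $D_q(S)\le t$, and let $S'$ attain the minimum in Eq.~\ref{eq:D}. The instance is $t$-clear, so $a(S')\le0$. Put $n=\min(|S|,K)$, so that $|S|\le2n$. Call $d\in H$ \emph{heavy} if $n_d\le n$. We claim that every $T\subseteq S$ satisfies
\begin{equation}
a(T)\le(\theta+o(1))Z_n+\#\{\text{heavy documents in }T\},
\label{eq:light}
\end{equation}
where $o(1)$ tends to zero with $K$, uniformly in $S$.

The set $T$ has at most $n$ members with $a_d>0$. Counting each for at most $\theta w_n$ gives at most $\theta Z_n$. A heavy document exceeds this amount by at most one, and other members of $H$ do not exceed it. For arbitrary proposals, documents outside $H$ have $a_d\le0$. For permutations, the document at incumbent position $j>J$ has $a_d\le w_j-w_K\le\theta w_j$. It can exceed $\theta w_n$ only if $J<j<n$. The total excess of these documents is thus zero when $n\le J$, and otherwise is at most $Z_n-nw_n=o(Z_n)$. This proves Eq.~\ref{eq:light}.

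Suppose first that some member of $S'$ has $\pos(d)>p$. Since $\inv(S')\le t$, the set $S'$ omits at most $t$ of the first $p$ documents. Each of those $p$ documents has $q_d\ge(t+1)\Gamma/p$, so at most $p/\Gamma$ of them lie in $S\sd S'$. Hence $|S|\ge p-t-p/\Gamma\ge p/2\ge\Gamma J/2$. There are thus at most $J\le4n/\Gamma$ heavy documents, and we apply Eq.~\ref{eq:light} to $T=S$.

Now suppose that all members of $S'$ have $\pos(d)\le p$. Every $d\in R=S'\setminus S$ has $\pos(d)\le2|S'|$. Otherwise, deleting $d$ from $S'$ would remove more than $|S'|$ leaving assertions and create fewer than $|S'|$. It would not increase $q(S\sd S')$, contradicting minimality. Since $q(R)\le t$, we get $|R|\le2|S'|/\Gamma\le2(|S|+|R|)/\Gamma$, and so $|R|\le8n/\Gamma$. Each heavy document has $q_d\ge(t+1)\Gamma/n$, so $S\setminus S'$ contains at most $n/\Gamma$ of them. We use $a(S)\le a(S')+a(S\setminus S')+|R|$ and apply Eq.~\ref{eq:light} to $T=S\setminus S'$.

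In both cases,
\[
a(S)\le(\theta+o(1))Z_n+\frac{9n}{\Gamma}\le\Bigl(\theta+o(1)+\frac9{\Gamma w_K}\Bigr)Z_n\le\eps Z_n
\]
for all sufficiently large $K$, independently of $k$. So $S$ is not unsafe, and $q$ is $t$-feasible.

\paragraph{Size.}
Summing the definition of $q$ gives
\[
q(C)\le J+p+(t+1)\Gamma\Bigl(1+\ln N+\sum_{d\in H}\frac1{n_d}\Bigr).
\]
Let $d$ have incumbent position $j$ and finite $n_d$. For arbitrary proposals, $w_j>\theta w_{n_d}$ gives $n_d+1>(j+1)^\theta$. The last sum is then $O_\theta(K^{1-\theta})$.

For permutations, write $j+1=(K+1)^x$. The inequality $w_j-w_K>\theta w_{n_d}$ gives $n_d+1>(K+1)^{\theta x/(1-x)}$. By Eq.~\ref{eq:max}, with $\theta$ in place of $\eps$,
\[
\frac1{n_d}\le\frac2{j+1}(K+1)^{x-\theta x/(1-x)}\le\frac2{j+1}(K+1)^{(1-\sqrt\theta)^2}.
\]
The last sum is then $O(K^{(1-\sqrt\theta)^2}\log K)$.

Thus $q(C)=O_\theta\bigl((K^{\beta}+(k+1)K^{\gamma})\log^3K\bigr)$, with the exponents evaluated at $\theta$. Since $\gamma\le\beta$, we may replace $k+1$ by $k$. Letting $\theta\uparrow\eps$ completes the proof of Theorem~\ref{thm:exp}.\qed

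\section{Hardness and Lower Bounds}
\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from the problem of deciding whether a graph has a clique on $k\ge2$ vertices. Put $h=\binom k2$. Create a document for each vertex, a document for each edge, one \emph{new} document per edge, a sink, and $Q$ padding documents.

To make $d$ \emph{force} a set $X$, create $k+1$ fresh relay documents $r$, with assertions $d\to r$ and $r\to x$ for all $x\in X$. If $\nu_E(S)\le k$ and $d\in S$, then $X\subseteq S$. Let each edge document force its two endpoints and all padding. Let the sink force all new documents. Add one assertion from each vertex document to the sink. The resulting set $E$ is acyclic.

The incumbent lists all documents except the new ones, with the edge documents last. The proposal replaces the edge documents by the new ones. If the incumbent has $n_0$ non-padding documents, set $Q=10hn_0$ and $K=Q+n_0$. Edge documents have $a_d\in[w_K,w_Q]$, new documents have $a_d<0$, and all others have $a_d=0$. Choose a rational $\eps$ with
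\[
(h-3/4)\,w_K/Z_K<\eps<h\,w_K/Z_K .
\]
The interval has inverse-polynomial length, so this takes polynomial time.

Given a clique, let $S$ contain its vertices, its edges, their relays, and the padding. Then $\nu_E(S)=k$ and $a(S)\ge hw_K>\eps Z_K$. So $E$ is not $k$-robust.

Conversely, let $S$ be unsafe with $\nu_E(S)\le k$. It contains an edge document, and hence all padding. It omits the sink, since otherwise it would contain all new documents and have $a(S)\le0$. It therefore contains at most $k$ vertices, which include the endpoints of all its edges. If the graph has no $k$-clique, $S$ contains at most $h-1$ edges. By concavity, both $w_Q/w_K$ and $Z_K/Z_Q$ are at most $K/Q=1+1/(10h)$. Then
\[
\frac{a(S)}{Z_{\min(|S|,K)}}\le\frac{(h-1)w_Q}{Z_Q}\le(h-1)\Bigl(1+\frac1{4h}\Bigr)\frac{w_K}{Z_K}<\eps,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
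Suppose at most $k$ true assertions on the purchased pairs leave some unsafe $S$. For small $\xi>0$, the gains $\mathbf 1_S+\xi g$ have loss above $\eps$. They disagree with $g$ exactly on the pairs that carry a true assertion leaving $S$. A $k$-sound planner therefore cannot release. This proves the first claim.

For the second, let the incumbent be $u_1,\dots,u_K$ and the proposal be $v_1,\dots,v_K$, with all $2K$ documents distinct. Put $b=\lfloor\sqrt K\rfloor$. Choose $\lfloor K/(2b)\rfloor$ disjoint windows of $b$ consecutive positions beyond $K/2$. Let $\sigma$ be any permutation that maps each window to itself and fixes all other positions. There are $2^{\Omega(K\log K)}$ choices. The judge follows the strict order
\[
v_1\succ u_{\sigma(1)}\succ v_2\succ u_{\sigma(2)}\succ\dots\succ v_K\succ u_{\sigma(K)} .
\]
Let $\Delta_j=Z_j-\sum_{i\le j}w_{\sigma(i)}$, with $\Delta_0=0$. Since $\Delta_j\ge0$, every prefix of this order has $a(S)\le0$. The adjacent pairs therefore give $B_g(0)<N$ at $\eps=0$.

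Only one window contributes to $\Delta_j$, and discounts within it differ by $O(b/(K\log^2K))$. Thus $\Delta_j=O(1/\log^2K)<w_K$ for large $K$. The first $2j-2$ documents together with $u_{\sigma(j)}$ form a set of weight $w_{\sigma(j)}-\Delta_{j-1}>0$. The only true assertion leaving this unsafe set is $u_{\sigma(j)}\to v_j$. By the first claim's argument, a $0$-sound planner must purchase this pair for every $j$ before releasing.

Suppose $\sigma$ and $\sigma'$ produce the same releasing transcript. Then $v_j\succ u_{\sigma(j)}$ also holds under $\sigma'$, so $(\sigma')^{-1}(\sigma(j))\ge j$ for all $j$. This forces $\sigma=\sigma'$. For fixed random choices, a planner thus releases within $T$ comparisons on at most $3^T$ of these instances. Averaging over its random choices gives $3^T\ge.99\cdot2^{\Omega(K\log K)}$, and so $T=\Omega(N\log N)$.
\end{proof}

\end{document}
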